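\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EIG}{\mathsf{EIG}}
\newcommand{\Cb}{\bar{\mathcal C}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title[EIG at every truncation order]{From osculating spaces to empirical intrinsic geometry -- the EIG distance at every truncation order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical intrinsic geometry (EIG) estimates geodesic distances on a hidden $d$-dimensional manifold by inverting the $\alpha$ leading eigenvalues of a local covariance matrix of radius $\epsilon$. Malik, Shen, Wu and Wu analyzed the case $\alpha>d$ when no nonzero eigenvalue is of smaller order than $\epsilon^4$, and left the general case open. We settle it. The EIG distance is bounded by a multiple of the geodesic distance if and only if $\alpha$ does not exceed the dimension of the full osculating space, and in that case we compute its leading term. At distances much smaller than $\epsilon$, over-estimating the dimension by $m$ then inflates the distance by a factor of at most $\prod_{j=1}^m(1+\frac{d+2}{2j})$, and this constant is optimal. Where the second osculating space has constant dimension, a single third order condition on the observation decides whether all orders $\alpha\geq d$ are consistent.
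\end{abstract}

\maketitle

\section{Introduction}

Inverting a local covariance matrix is a standard way to undo an unknown deformation of a dataset. When the data lie on a manifold, this matrix has many small eigenvalues, and the user must decide how many of them to invert. In this paper we determine the effect of that decision on empirical intrinsic geometry (EIG).

EIG \cite{TC} grew out of the nonlinear independent component analysis of Singer and Coifman \cite{SC}. Its behavior on manifolds was studied by Malik, Shen, Wu and Wu \cite[Theorem 1]{MSWW}. Let $d$ be the dimension of the hidden manifold, $\epsilon$ the radius of the neighborhoods, $t<\epsilon$ the hidden distance between two points, and $\alpha$ the number of inverted eigenvalues. They proved that $\EIG_d=\sqrt{d+2}\,t+O(t\epsilon^2)$. For $\alpha>d$ they assumed that the smallest nonzero eigenvalues at both points are of order $\epsilon^4$. Under this assumption the error is $O(t)$, and it is $O(t(t/\epsilon+\epsilon)^2)$ if no eigenvalue of order $\epsilon^4$ is inverted. Eigenvalues of higher order were left as an open problem. Moreover, an error $O(t)$ is as large as the distance itself, so it does not say whether the estimator is consistent. The later work known to us goes in other directions, such as high dimensional noise \cite{GTSW} and measure-valued data with truncation at the latent dimension \cite{WLM}.

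The first contribution of this paper is an analysis of $\EIG_\alpha$ for every order $\alpha$, at every point of every smooth embedding, with no assumption on the eigenvalues (Theorem \ref{Thm:main}). We find the exact range of $\alpha$ for which the bound $O(t)$ is true. In this range we replace the bound by an explicit leading term, and we find the largest possible bias as a function of $d$ and $\alpha$. The second contribution is a geometric criterion for over-estimation of the dimension to be harmless (Theorem \ref{Thm:consistent}). We also give uniform and finite sample estimates.

Several of our tools are known. The small eigenvalues of local covariance matrices were related to the Frenet apparatus of a curve in \cite{AADKP}, and to the second fundamental form in \cite{WW,AKP}. The description of limiting eigenpairs of diagonally scaled matrices by Schur complements is developed in \cite{BU,UB}; Lemma \ref{Lem:graded} is a quantitative version adapted to truncated inverses. The polynomial spaces below come from the least space construction of de Boor and Ron \cite{dBR}. Reading an inverse moment matrix as a Christoffel function is classical, and was brought to data analysis in \cite{LP}. We also use M\"untz's distance formula, Aronszajn's unique continuation theorem, and the familiar principle that a doubling inequality excludes vanishing to infinite order \cite{GL}.

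Section \ref{Sect:facts} relates the local covariance matrix to the osculating spaces. Section \ref{Sect:EIG} states and discusses the results, Section \ref{Sect:examples} gives examples, and Section \ref{Sect:conclusion} concludes. All proofs are in the appendices.

\subsection{Notation and Mathematical Setup}

We use the model of \cite{MSWW}. The hidden space is a closed smooth $d$-dimensional Riemannian manifold $(M,g)$, with Laplace--Beltrami operator $\Delta$ and open geodesic balls $B_\epsilon(x)$. A random point $X\in M$ has a positive density $P\in C^2(M)$. We observe $F(X)$, where $F=\iota\circ\mathsf\Phi$ is the composition of a diffeomorphism $\mathsf\Phi:M\to N$ and an isometric embedding $\iota:N\to\R^q$. Thus $F:M\to\R^q$ is an arbitrary smooth embedding. We label all quantities by hidden points.

Put $m_\epsilon(x)=\mathbb P(X\in B_\epsilon(x))$. The local covariance matrix and its normalization are
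\[
\mathcal C_\epsilon(x)=\mathbb E\big[(F(X)-F(x))(F(X)-F(x))^\top\chi_{B_\epsilon(x)}(X)\big],\qquad
\Cb_\epsilon(x)=\frac{\mathcal C_\epsilon(x)}{\epsilon^2m_\epsilon(x)} .
\]

\begin{definition}
Let $A$ be positive semidefinite, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and orthonormal eigenvectors $u_1,u_2,\ldots$. For $\alpha\leq\operatorname{rank}A$, put $\cT_\alpha[A]=\sum_{i\leq\alpha}\lambda_i^{-1}u_iu_i^\top$. The EIG distance of order $\alpha$ is given by
\begin{align*}
Q_\alpha(x,w)&=(F(w)-F(x))^\top\cT_\alpha[\Cb_\epsilon(x)](F(w)-F(x)),\\
\EIG_\alpha^2(x,w)&=\tfrac12\big(Q_\alpha(x,w)+Q_\alpha(w,x)\big).
\end{align*}
\end{definition}

If eigenvalues repeat, we fix any choice of eigenvectors. Then $\EIG_\alpha$ is nondecreasing in $\alpha$. We write $\lambda_i(x,\epsilon)$ for the eigenvalues of $\Cb_\epsilon(x)$.

The kernel of $\Cb_\epsilon(x)$ consists of the vectors $a$ for which $a^\top F$ is constant on $B_\epsilon(x)$. Hence the rank has a constant value $r(x)$ for all small $\epsilon$. If $w\in B_\epsilon(x)$, then $B_\epsilon(w)$ is a neighborhood of $x$, so $\Cb_\epsilon(w)$ has rank at least $r(x)$. For small $\epsilon$, therefore, $\EIG_\alpha(x,w)$ is defined exactly when $1\leq\alpha\leq r(x)$.

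We identify $T_xM$ with $\R^d$ by an orthonormal frame. For functions on the unit ball $B\subset\R^d$, let $\langle p,p'\rangle=|B|^{-1}\int_Bpp'\,dv$, with norm $\|\cdot\|$. For $\theta\in S^{d-1}$, the linear form $\ell_\theta(v)=\theta^\top v$ has $\|\ell_\theta\|^2=1/(d+2)$. Let $\cP_k$ be the space of polynomials of degree at most $k$ that vanish at $0$. Unless stated otherwise, implied constants may depend on $M,F,P,x$ and $\alpha$, but not on $\epsilon$ or $w$.

\section{Local Covariance Matrix and Osculating Spaces}\label{Sect:facts}

Fix $x\in M$. Write the Taylor series of $F(\exp_xv)-F(x)$ as $\sum_{k\geq1}F_k(v)$, where $F_k$ is homogeneous of degree $k$.

\begin{definition}
The $k$-th osculating space at $x$ is $\cO_k(x)=\operatorname{span}\{F_j(v):j\leq k,\ v\in\R^d\}$, with $\cO_0=\{0\}$. Put $d_k(x)=\dim\cO_k(x)$ and $d_\infty(x)=\max_kd_k(x)$. Let $\cN_k$ be the orthogonal complement of $\cO_{k-1}$ in $\cO_k$. For $a\in\cN_k$ let $h_a=a^\top F_k$, and put
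\[
V_k=\operatorname{span}\{h_a:a\in\cN_j,\ j\leq k\},\qquad V_0=\{0\}.
\]
Let $S_k$ be the symmetric operator on $\cN_k$ with $a^\top S_ka=\min_{p\in V_{k-1}}\|h_a-p\|^2$, and let $\mu_{k,1}\geq\mu_{k,2}\geq\cdots$ be its eigenvalues.
\end{definition}

In any chart, $\cO_k$ is spanned by the partial derivatives of $F$ of orders $1,\ldots,k$. In particular $d_1=d$ and $d_2\leq d(d+3)/2$. If $a\in\cN_k$ and $h_a=0$, then $a\perp\cO_k$, so $a=0$. Hence $\dim V_k=d_k$, the operator $S_k$ is positive definite, and $V_1$ is the space of linear forms. These objects describe the whole spectrum.

\begin{lemma}\label{Lem:eigen}
If $d_{k-1}<i\leq d_k$, then $\lambda_i(x,\epsilon)=\epsilon^{2k-2}\big(\mu_{k,i-d_{k-1}}+O(\epsilon^2)\big)$. If $i>d_\infty$, then $\lambda_i(x,\epsilon)$ tends to zero faster than every power of $\epsilon$.
\end{lemma}

Thus the assumption of \cite{MSWW} requires $r(x)=d_3(x)$. The weaker condition $r(x)=d_\infty(x)$ holds much more widely.

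\begin{lemma}\label{Lem:rank}
We always have $d_\infty(x)\leq r(x)$. Equality holds on an open dense subset of $M$. It holds everywhere if $F(M)$ is a real analytic submanifold of $\R^q$.
\end{lemma}

Both lemmas are proved in Appendix \ref{App:main}.

\section{Empirical Intrinsic Geometry at an Arbitrary Truncation Order}\label{Sect:EIG}

Throughout this section,
\[
w=\exp_x(t\theta),\qquad\theta\in S^{d-1},\qquad0<t<\epsilon,\qquad s=t\theta/\epsilon,\qquad\delta=t/\epsilon+\epsilon .
\]

\subsection{The leading term and the range of validity}

The leading term of the EIG distance is the value of an extremal problem for polynomials.

\begin{definition}
For a nonzero subspace $V\subset\cP_k$ and $z,z'\in\R^d$, put
\[
K_V(z,z')=\max_{0\neq p\in V}\frac{|p(z')-p(z)|^2}{\|p(z+\cdot)-p(z)\|^2},\qquad
\rho_V(\theta)=\max_{0\neq p\in V}\frac{|\partial_\theta p(0)|}{\sqrt{d+2}\,\|p\|}.
\]
\end{definition}

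\begin{lemma}\label{Lem:rho}
Let $V=V_1\oplus H$, where $H$ is spanned by finitely many nonzero homogeneous polynomials of degrees at least $2$. Let $I$ be the set of odd numbers among these degrees. Then
\[
1\leq\rho_V(\theta)\leq\prod_{n\in I}\frac{n+d+1}{n-1}.
\]
The lower bound is attained if and only if $\ell_\theta\perp H$. The upper bound is attained if $|v|^{n-1}\ell_\theta(v)\in H$ for all $n\in I$.
\end{lemma}

\begin{definition}
For $1\leq\alpha\leq d_\infty(x)$, define $k$ by $d_{k-1}<\alpha\leq d_k$, and put $\beta=\alpha-d_{k-1}$. A space is \emph{admissible} if it has the form $V_{k-1}\oplus\{h_a:a\in U\}$ for a $\beta$-dimensional subspace $U\subset\cN_k$. We call $\alpha$ \emph{separated} if $\alpha=d_k$ or $\mu_{k,\beta}>\mu_{k,\beta+1}$. In that case we write $\rho_\alpha=\rho_V$, where $V$ is the admissible space for which $U$ is spanned by the first $\beta$ eigenvectors of $S_k$.
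\end{definition}

When $\alpha=d_k$, the only admissible space is $V_k$. Finally, put
\[
L_0=1,\qquad L_m=\prod_{j=1}^m\Big(1+\frac{d+2}{2j}\Big).
\]

\begin{theorem}\label{Thm:main}
Let $F$ be any smooth embedding, $x\in M$ and $1\leq\alpha\leq r(x)$.
\begin{enumerate}
\item Suppose $\alpha\leq d_\infty(x)$. For all small $\epsilon$ and all $w$ there are admissible spaces $V,V'$ such that
\begin{align}
\EIG_\alpha^2(x,w)&=\frac{\epsilon^2}{2}\big(K_V(0,s)+K_{V'}(s,0)\big)+O\big(t^2(\epsilon^2+t)\big),\label{Eq:K}\\
\EIG_\alpha^2(x,w)&=(d+2)\frac{\rho_V(\theta)^2+\rho_{V'}(\theta)^2}{2}\,t^2+O(t^2\delta^2).\label{Eq:rho}
\end{align}
In particular $\EIG_\alpha(x,w)=O(t)$. If $\alpha$ is separated, then
\begin{equation}\label{Eq:sep}
\EIG_\alpha^2(x,w)=(d+2)\rho_\alpha(\theta)^2t^2+O(t^2\delta^2).
\end{equation}
\item Suppose $\alpha=d+m\leq d_\infty(x)$ with $m\geq0$, and let $m'=\min\{m,\lfloor(k-1)/2\rfloor\}$. Then $L_{m'}\leq L_m$ and
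\[
1-O(\delta^2)\leq\frac{\EIG_\alpha(x,w)}{\sqrt{d+2}\,t}\leq L_{m'}+O(\delta^2).
\]
For every $M$, $x$, $\theta$ and $m$ there is an embedding with $d_\infty(x)=d+m$ for which this ratio is $L_m+O(\delta^2)$.
\item Suppose $\alpha>d_\infty(x)$. Then
\[
\limsup_{\epsilon\to0}\ \sup_{w\in B_\epsilon(x)\setminus\{x\}}\frac{\EIG_\alpha(x,w)}{t}=\infty .
\]
\end{enumerate}
\end{theorem}

Lemma \ref{Lem:rho} and Theorem \ref{Thm:main} are proved in Appendix \ref{App:main}. We add four comments.

First, parts (1) and (3) answer the question left open in \cite{MSWW}. By Lemma \ref{Lem:eigen}, the bound $O(t)$ holds if and only if the last inverted eigenvalue is bounded below by \emph{some} power of $\epsilon$. Nothing is assumed at $w$, and the dimensions $d_j$ may jump at $x$. By Lemma \ref{Lem:rank}, part (1) covers all orders at all points of an analytic submanifold.

Second, the bias $\rho_\alpha$ does not depend on the density. Lemma \ref{Lem:rho} explains its origin when $\alpha>d$. An observed coordinate whose leading term has odd degree can be correlated with the tangent coordinates, and inverting the covariance amplifies this correlation however small the coordinate is. The bound $L_m$ involves neither $F$ nor $q$ nor the sizes of the eigenvalues.

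Third, the theorem also gives the leading term when the dimension is under-estimated. For a separated $\alpha<d$, the number $\rho_\alpha(\theta)$ is the length of the projection of $\theta$ onto the first $\alpha$ right singular vectors of $dF_x$.

Fourth, no order $\alpha>d$ is accurate on the whole ball. Taking a trace shows that the mean of $Q_\alpha(x,X)$ given $X\in B_\epsilon(x)$ is exactly $\alpha\epsilon^2$. So $\EIG_\alpha^2-\EIG_d^2$ has conditional mean at least $(\alpha-d)\epsilon^2/2$, and accuracy can only be expected when $t/\epsilon\to0$.

\subsection{When over-estimation is harmless}

Call $\alpha$ \emph{consistent at $x$} if, for every $\theta$, the ratio $\EIG_\alpha(x,w)/(\sqrt{d+2}\,t)$ tends to $1$ as $\delta\to0$. Lemma \ref{Lem:rho} imposes one orthogonality condition for each odd degree. The next theorem shows that, on an open set where $d_2$ is constant, the cubic condition implies all the others. We apply $\Delta$ to $F$ componentwise.

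\begin{theorem}\label{Thm:consistent}
Let $F$ be any smooth embedding and $x\in M$.
\begin{enumerate}
\item If $d\leq\alpha\leq d_2(x)$, then
\begin{equation}\label{Eq:consistent}
\EIG_\alpha(x,w)=\sqrt{d+2}\,t+O\big(t(t/\epsilon+\epsilon)^2\big).
\end{equation}
\item Suppose $\nabla_\theta\Delta F(x)\notin\cO_2(x)$ for some $\theta$. Then $d_3(x)>d_2(x)$, and in this direction every $\alpha$ with $d_3(x)\leq\alpha\leq r(x)$ satisfies
\[
\liminf_{\delta\to0}\frac{\EIG_\alpha(x,w)}{\sqrt{d+2}\,t}\geq\rho_{d_3}(\theta)>1 .
\]
\item Suppose that, on a neighborhood of $x$, the function $d_2$ is constant and
\begin{equation}\label{Eq:criterion}
\nabla_\theta\Delta F(x')\in\cO_2(x')\quad\text{for all points $x'$ and all }\theta\in T_{x'}M .
\end{equation}
Then $r(x)=d_\infty(x)$, and \eqref{Eq:consistent} holds for every $d\leq\alpha\leq r(x)$.
\end{enumerate}
Consequently, on an open set where $d_2$ is constant, all orders $d\leq\alpha\leq r(x)$ are consistent at all points if and only if \eqref{Eq:criterion} holds there.
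\end{theorem}

The proof is in Appendix \ref{App:consistent}. Part (1) is the positive result of \cite{MSWW} for $\alpha>d$, now without any assumption on the remaining eigenvalues or at $w$. Part (3) extends the same rate to eigenvalues of arbitrarily high order. Condition \eqref{Eq:criterion} holds, for instance, if the components of $F$ are eigenfunctions of $\Delta$ with a common eigenvalue, or if $F$ is isometric with parallel mean curvature vector.

The condition is fragile when $q>d_2(x)$. Take $0\neq a\perp\cO_2(x)$ and add a small multiple of $|v|^2\ell_\theta(v)a$ to $F$ near $x$, in normal coordinates $v$. This preserves $\cO_2(x)$ and moves $\nabla_\theta\Delta F(x)$ in the direction $a$. Hence the suggestion in \cite{MSWW} to prefer a larger $\alpha$ is safe up to $d_2(x)\leq d(d+3)/2$, but in general not beyond, even without noise.

\subsection{Uniform and finite sample estimates}

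The constants in Theorem \ref{Thm:main} depend on $x$. The next bound is uniform over $M$, and its hypothesis can be read from the eigenvalues.

\begin{proposition}\label{Prop:uniform}
Fix $k\geq1$ and $c>0$. There are $C,\epsilon_0>0$, independent of $x$ and $w$, with the following property. If $\epsilon<\epsilon_0$, $\alpha\geq d$ and $\lambda_\alpha(x,\epsilon),\lambda_\alpha(w,\epsilon)\geq c\epsilon^{2k-2}$, then
\[
1-C\epsilon\leq\frac{\EIG_\alpha(x,w)}{\sqrt{d+2}\,t}\leq L_{\lfloor(k-1)/2\rfloor}+C\Big(\epsilon+\frac{t^2}{\epsilon^2}\Big).
\]
If $\alpha\leq d_\infty(x)$ for all $x\in M$, then the eigenvalue hypothesis holds on all of $M$ for some $k$ and $c$ and all small $\epsilon$.
\end{proposition}

The inverted eigenvalues can be far smaller than the sampling error of the covariance matrix. Nevertheless, the order of the sampling error of EIG does not depend on $\alpha$.

\begin{proposition}\label{Prop:sample}
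Fix $x$, $w$ and $\alpha\leq d_\infty(x)$. In $\Cb_\epsilon(x)$ and $\Cb_\epsilon(w)$, replace the law of $X$ by the empirical law of $n\geq2$ independent copies. If $\epsilon$ and $\eta=\sqrt{\log n/(n\epsilon^d)}$ are small enough, then with probability at least $1-n^{-2}$, Theorem \ref{Thm:main}(1) holds with $O(t^2\eta)$ added to the errors in \eqref{Eq:K}--\eqref{Eq:sep}.
\end{proposition}

Both propositions are proved in Appendix \ref{App:props}.

\section{Examples}\label{Sect:examples}

In all the examples the density is uniform.

\emph{Trigonometric curves.} Let $M=\R/2\pi\mathbb Z$ and $F(x)=(\cos jx,\sin jx)_{j=1}^l$. The first $2l$ derivatives of $F$ are independent by Vandermonde's determinant, so $d_k=k$ and $V_k=\cP_k$ for $k\leq2l$. The eigenvalues have orders $1,\epsilon^2,\ldots,\epsilon^{4l-2}$, and $\rho_\alpha=L_{\lfloor(\alpha-1)/2\rfloor}$. For $\alpha=1,2,3,\ldots$ the inflation factors are
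\[
1,\quad1,\quad\tfrac52,\quad\tfrac52,\quad\tfrac{35}8,\quad\tfrac{35}8,\quad\ldots .
\]
For $l=1$ we have $\lambda_1=\frac13-\frac{\epsilon^2}{15}+O(\epsilon^4)$ and $\lambda_2=\frac{\epsilon^2}{20}+O(\epsilon^4)$, so
\[
\EIG_2^2=\frac{\sin^2t}{\lambda_1}+\frac{(1-\cos t)^2}{\lambda_2}=t^2\Big(3+\frac35\epsilon^2+5\frac{t^2}{\epsilon^2}+O(\delta^4)\Big).
\]
Thus the error term in \eqref{Eq:sep} cannot be improved.

\emph{Spherical harmonics.} Let $F:S^2\to\R^{2l+1}$ consist of an orthonormal basis of the spherical harmonics of odd degree $l$. This is an embedding with $\Delta F=-l(l+1)F$ and $r=2l+1$, and $d_2$ is constant by symmetry. By Theorem \ref{Thm:consistent}(3), every order $2\leq\alpha\leq2l+1$ is consistent. Since $d_3\leq9$, for $l\geq5$ some nonzero eigenvalues are $O(\epsilon^6)$.

\emph{A degenerate point.} Let $d=1$ and $F(v)=(v,v^5)$ near $v=0$, where $v$ is arclength on $M$. Condition \eqref{Eq:criterion} holds near $0$, but $\rho_2=7/4$ at $0$. So the constancy of $d_2$ cannot be dropped from Theorem \ref{Thm:consistent}(3).

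\emph{A flat point.} Let $\psi$ be smooth and nondecreasing on $[0,\infty)$, positive on $(0,\infty)$, vanishing to infinite order at $0$, and constant on intervals $[\epsilon_j/j,\epsilon_j]$ with $\epsilon_j\to0$. Let $F(v)=(v,v\psi(|v|))$ near $0$, so that $d_\infty(0)=1$ and $r(0)=2$. For $\epsilon=\epsilon_j$, consider the linear combination $f(v)=v(1-\psi(|v|)/\psi(\epsilon_j))$ of the components of $F$. It has $f'(0)=1$, and its mean square on $(-\epsilon,\epsilon)$ is at most $\epsilon^2/(3j^3)$. The Cauchy--Schwarz inequality gives $\lim_{t\to0}Q_2(0,w)/t^2\geq3j^3$. So when $\alpha>d_\infty(x)$ the inflation can be unbounded even as $t/\epsilon\to0$.

\section{Conclusion}\label{Sect:conclusion}

The effect of the truncation order on EIG is governed by the osculating spaces of the observation. Orders from $d$ to $d_2$ are consistent. Orders up to $d_\infty$ distort short distances by an explicit factor, whose largest possible value is $L_{\alpha-d}$. Larger orders distort distances without bound. We do not improve the estimate of \cite{MSWW} at $\alpha=d$, and ambient noise is not treated here.

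\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proof of Theorem \ref{Thm:main}}\label{App:main}

Fix $x\in M$ and $k\geq1$. For $j\leq k$ let $\pi_j$ be the orthogonal projection onto $\cN_j$, and let $\pi_{k+1}$ be the orthogonal projection onto $\cO_k^\perp$. We write $\pi_{<j}$, $\pi_{\leq j}$ and $\pi_{>j}$ for the corresponding sums. For real $\epsilon$, put
\[
D_\epsilon=\sum_{j=1}^{k+1}\epsilon^j\pi_j,\qquad J=D_{-1},\qquad\text{so that }D_{-\epsilon}=JD_\epsilon .
\]
For $b\in\cO_k$ put $p_b=\sum_{j\leq k}(\pi_jb)^\top F_j$. The map $b\mapsto p_b$ is a linear bijection from $\cO_k$ to $V_k$.

The proof rests on two lemmas. The first rescales the covariance matrices at \emph{both} points by the osculating spaces at $x$, which is why no information at $w$ is needed.

\begin{lemma}\label{Lem:rescale}
There are $\epsilon_0,c_0>0$ and, for each $\theta\in S^{d-1}$, a positive semidefinite matrix $\Gamma(\epsilon,\tau)$ and a vector $\xi(\epsilon,\tau)$, defined for $|\epsilon|\leq\epsilon_0$ and $|\tau|\leq1$, with the following properties. Their $C^2$ norms are bounded uniformly in $\theta$, and:
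\begin{enumerate}
\item[(a)] if $\epsilon>0$ and $w=\exp_x(\epsilon\tau\theta)$, then
\[
\epsilon^2\Cb_\epsilon(w)=D_\epsilon\Gamma(\epsilon,\tau)D_\epsilon,\qquad F(w)-F(x)=\tau D_\epsilon\xi(\epsilon,\tau);
\]
\item[(b)] $\Gamma(-\epsilon,-\tau)=J\Gamma(\epsilon,\tau)J$ and $\xi(-\epsilon,-\tau)=-J\xi(\epsilon,\tau)$;
\item[(c)] $b^\top\Gamma(0,\tau)b=\|p_b(\tau\theta+\cdot)-p_b(\tau\theta)\|^2$ and $\tau b^\top\xi(0,\tau)=p_b(\tau\theta)$ for $b\in\cO_k$;
\item[(d)] $b^\top\Gamma(\epsilon,\tau)b\geq c_0|b|^2$ for $b\in\cO_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\pi_jF_i=0$ for $i<j$, the function $\pi_j(F(\exp_xv)-F(x))$ vanishes to order at least $j$ at $0$. By Taylor's formula with integral remainder,
\[
G(\epsilon,v)=D_\epsilon^{-1}\big(F(\exp_x\epsilon v)-F(x)\big)
\]
extends smoothly to $\epsilon=0$, with $G(0,v)=\sum_{j\leq k+1}\pi_jF_j(v)$. We have $G(\epsilon,0)=0$ and $G(-\epsilon,-v)=JG(\epsilon,v)$. Hence $\xi(\epsilon,\tau)=G(\epsilon,\tau\theta)/\tau$ extends smoothly to $\tau=0$ and has the stated properties.

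Let $\gamma(t)=\exp_x(t\theta)$, and identify $T_{\gamma(t)}M$ with $\R^d$ by parallel transport along $\gamma$. For $|v|\leq1$ put
\[
Z(\epsilon,\tau,v)=\epsilon^{-1}\exp_x^{-1}\big(\exp_{\gamma(\epsilon\tau)}(\epsilon v)\big).
\]
This also extends smoothly to $\epsilon=0$. It satisfies $|Z|\leq2$, $Z(0,\tau,v)=\tau\theta+v$ and $Z(-\epsilon,-\tau,-v)=-Z(\epsilon,\tau,v)$. Put
\[
R(\epsilon,\tau,v)=G(\epsilon,Z(\epsilon,\tau,v))-G(\epsilon,\tau\theta).
\]
Then $D_\epsilon R=F(\exp_{\gamma(\epsilon\tau)}\epsilon v)-F(\gamma(\epsilon\tau))$ and $R(-\epsilon,-\tau,-v)=JR(\epsilon,\tau,v)$.

Let $\omega(\epsilon,\tau,v)$ be the Lebesgue density of $X$ in normal coordinates at $\gamma(\epsilon\tau)$, evaluated at $\epsilon v$ and divided by its mean over $v\in B$. It is $C^2$, with $\omega(0,\tau,v)=1$ and $\omega(-\epsilon,-\tau,-v)=\omega(\epsilon,\tau,v)$. Define
\[
\Gamma(\epsilon,\tau)=\frac1{|B|}\int_BRR^\top\omega\,dv .
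\]
Now (a) and (c) are immediate, and (b) follows from the substitution $v\mapsto-v$. All the derivatives involved are continuous in $\theta$, which gives the uniform bounds. If $0\neq b\in\cO_k$, then $p_b$ is a nonconstant polynomial, so $b^\top\Gamma(0,\tau)b>0$. Compactness gives (d) for small $\epsilon_0$.
\end{proof}

Next, let $\Gamma$ be any positive semidefinite matrix with
\begin{equation}\label{Eq:hyp}
\|\Gamma\|_{\mathrm{op}}\leq C_0,\qquad b^\top\Gamma b\geq c_0|b|^2\quad(b\in\cO_k).
\end{equation}
Its Schur complement $S[\Gamma]$ on $\cN_k$ is defined by $a^\top S[\Gamma]a=\min_{b\in\cO_{k-1}}(a+b)^\top\Gamma(a+b)$. For a nonzero subspace $W\subset\cO_k$ with orthogonal projection $\Pi$, put
\begin{equation}\label{Eq:inverse}
\Gamma_W^{-1}=\Pi(\Pi\Gamma\Pi+\mathrm{Id}-\Pi)^{-1}\Pi,\qquad\text{so that}\quad
\xi^\top\Gamma_W^{-1}\xi=\max_{0\neq b\in W}\frac{(b^\top\xi)^2}{b^\top\Gamma b}.
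\end{equation}
The matrix inverted here is at least $\min(c_0,1)\mathrm{Id}$. Hence $\Gamma_W^{-1}$ is Lipschitz in $\Pi$ and smooth in $\Gamma$, with bounds that depend only on $c_0$ and $C_0$.

\begin{lemma}\label{Lem:graded}
Assume \eqref{Eq:hyp}, write $D=D_\epsilon$, and let $\sigma_1^2\geq\sigma_2^2\geq\cdots$ be the eigenvalues of $D\Gamma D$. The following hold for small $\epsilon>0$, with constants depending only on $c_0$, $C_0$ and $q$.
\begin{enumerate}
\item[(a)] If $j\leq k$ and $d_{j-1}<i\leq d_j$, then $\sigma_i\asymp\epsilon^j$. If $i>d_k$, then $\sigma_i=O(\epsilon^{k+1})$.
\item[(b)] Let $d_{k-1}<\alpha\leq d_k$. There is a symmetric operator $\tilde S=S[\Gamma]+O(\epsilon^2)$ on $\cN_k$ whose eigenvalues are $\epsilon^{-2k}\sigma_i^2$, $d_{k-1}<i\leq d_k$. There is a space $U$, spanned by $\alpha-d_{k-1}$ leading eigenvectors of $\tilde S$, such that
\[
D\,\cT_\alpha[D\Gamma D]\,D=\Gamma_W^{-1}+O(\epsilon^2),\qquad W=\cO_{k-1}\oplus U .
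\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\perp\cO_{j-1}$ and $j\leq k+1$ we have $|Da|\leq\epsilon^j|a|$. For $a\in\cO_j$ and $j\leq k$ we have $Da\in\cO_k$ and $|Da|\geq\epsilon^j|a|$. The min-max principle gives (a).

Let $u_i$ be the eigenvectors of $D\Gamma D$. For $d_{j-1}<i\leq d_j$ with $j\leq k$, put $b_i=Du_i/\sigma_i$. These vectors satisfy $b_i^\top\Gamma b_l=\delta_{il}$, so $|\Gamma b_i|\leq\sqrt{C_0}$. The eigenvalue equation reads
\begin{equation}\label{Eq:eig}
u_i=\sigma_i^{-1}D\Gamma b_i,\qquad b_i=\sigma_i^{-2}D^2\Gamma b_i .
\end{equation}
By (a), this gives $\pi_{>j}u_i=O(\epsilon)$ and $\pi_{>j}b_i=O(\epsilon^2)$. Put $b_i'=\pi_{\leq j}b_i=b_i+O(\epsilon^2)$. Then $\sqrt{c_0}\,|b_i'|\leq|\Gamma^{1/2}b_i'|\leq1+O(\epsilon^2)$, so $b_i=O(1)$. It follows that $\pi_{<j}u_i=\sigma_iD^{-1}\pi_{<j}b_i=O(\epsilon)$.

Now take $j=k$ and put $e_i=\pi_ku_i$. The vectors $u_i-e_i$ are $O(\epsilon)$ and orthogonal to $\cN_k$, so $e_i^\top e_l=\delta_{il}+O(\epsilon^2)$. By \eqref{Eq:eig} we have $\Gamma b_i=\sigma_iD^{-1}u_i$, and therefore
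\[
\pi_{<k}\Gamma b_i'=O(\epsilon^2),\qquad\pi_k\Gamma b_i'=\sigma_i\epsilon^{-k}e_i+O(\epsilon^2).
\]
Solve the first equation for $\pi_{<k}b_i'$, substitute into the second, and use $\pi_kb_i'=\epsilon^k\sigma_i^{-1}e_i$. The result is
\[
S[\Gamma]e_i=\epsilon^{-2k}\sigma_i^2e_i+O(\epsilon^2).
\]
The Gram--Schmidt process turns the $e_i$, in their given order, into an orthonormal basis $\tilde e_i=e_i+O(\epsilon^2)$ of $\cN_k$. Put
\[
\tilde S=\sum_{d_{k-1}<i\leq d_k}\epsilon^{-2k}\sigma_i^2\tilde e_i\tilde e_i^\top,\qquad
U=\operatorname{span}\{\tilde e_i:d_{k-1}<i\leq\alpha\}.
\]
Then $\tilde S=S[\Gamma]+O(\epsilon^2)$, and $U$ contains $e_i$ for $d_{k-1}<i\leq\alpha$.

Thus $b_1',\ldots,b_\alpha'$ lie in the $\alpha$-dimensional space $W$. If $Y$ is the matrix with these columns, then $Y^\top\Gamma Y=\mathrm{Id}+O(\epsilon^2)$, so they form a basis of $W$. Hence
\[
\Gamma_W^{-1}=Y(Y^\top\Gamma Y)^{-1}Y^\top=\sum_{i\leq\alpha}b_ib_i^\top+O(\epsilon^2)=D\,\cT_\alpha[D\Gamma D]\,D+O(\epsilon^2).\qedhere
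\]
\end{proof}

The matrix $J$ preserves $\cO_{k-1}$ and acts as a sign on $\cN_k$. By Lemma \ref{Lem:rescale}(b), the $C^2$ function $S[\Gamma(\epsilon,\tau)]$ is therefore even in $(\epsilon,\tau)$. By Lemma \ref{Lem:rescale}(c), its value at the origin is $S_k$. Thus
\begin{equation}\label{Eq:Schur}
S[\Gamma(\epsilon,\tau)]=S_k+O(\epsilon^2+\tau^2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{Lem:eigen}]
Apply Lemma \ref{Lem:graded} to $\Gamma(\epsilon,0)$, so that $\lambda_i=\sigma_i^2/\epsilon^2$. The first claim follows from part (b), \eqref{Eq:Schur} and Weyl's inequality. The second follows from part (a), since $k$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:rank}]
The space of vectors $a$ for which $a^\top F$ is constant near $x$ has codimension $r(x)$. It lies in the space of vectors $a$ for which all derivatives of $a^\top F$ of positive order vanish at $x$, which has codimension $d_\infty(x)$. So $d_\infty(x)\leq r(x)$. If $F(M)$ is analytic, an analytic chart shows that the two spaces coincide.

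Each $d_j$ is bounded, integer valued and lower semicontinuous, hence locally constant on an open dense set. Let $d_1,\ldots,d_{q+1}$ be constant on a ball around $x$. Since $1\leq d_1\leq\cdots\leq d_{q+1}\leq q$, we have $d_j=d_{j+1}$ for some $j\leq q$. On this ball $\cO_j$ is a smooth bundle whose sections are closed under differentiation, so it is a fixed subspace of $\R^q$. It contains the range of $dF$, and hence the values of $F-F(x)$. Thus $r(x)\leq d_j(x)\leq d_\infty(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:rho}]
Taking $p=\ell_\theta$ gives $\rho_V(\theta)\geq1$. If $\ell_\theta\perp H$, then $\partial_\theta p(0)=(d+2)\langle p,\ell_\theta\rangle$ for all $p\in V$, so $\rho_V(\theta)=1$ by the Cauchy--Schwarz inequality. Otherwise $\|\ell_\theta+h\|<\|\ell_\theta\|$ for some $h\in H$, and $\rho_V(\theta)>1$.

For the upper bound we use M\"untz's formula \cite[Section 4.2]{BE}. For distinct exponents $y,y_1,\ldots,y_l>-1/2$, the squared distance in $L^2(0,1)$ from $z^y$ to the span of the $z^{y_i}$ is $(2y+1)^{-1}\prod_i\big(\frac{y-y_i}{y+y_i+1}\big)^2$. Shifting all exponents by $(d-1)/2$ gives
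\begin{equation}\label{Eq:Muntz}
\min_{(c_n)}\int_0^1\Big(z+\sum_{n\in I}c_nz^n\Big)^2z^{d-1}dz=\frac1{A^2}\int_0^1z^{d+1}dz,\qquad A=\prod_{n\in I}\frac{n+d+1}{n-1}.
\end{equation}
Let $p\in V$. Its odd part has norm at most $\|p\|$ and equals $\ell+\sum_{n\in I}h_n$, with $\ell$ linear and $h_n$ homogeneous of degree $n$. Apply \eqref{Eq:Muntz} on each ray from the origin and integrate over $S^{d-1}$. This gives
\[
\|p\|\geq\frac{\|\ell\|}{A}=\frac{|\nabla p(0)|}{A\sqrt{d+2}},
\]
so $\rho_V(\theta)\leq A$. The value $A$ is attained by $p=\ell_\theta(v)(1+\sum_{n\in I}c_n|v|^{n-1})$ with the minimizing coefficients, whenever this polynomial lies in $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
\underline{\textbf{Part (1).}} Let $d_{k-1}<\alpha\leq d_k$ and $\tau=t/\epsilon$. Write $Q^0=Q_\alpha(x,w)$ and $Q^1=Q_\alpha(w,x)$, and fix $\nu\in\{0,1\}$. By Lemma \ref{Lem:rescale}(a) and Lemma \ref{Lem:graded}(b), applied to $\Gamma(\epsilon,\nu\tau)$, there is a space $W=\cO_{k-1}\oplus U$ with
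\begin{equation}\label{Eq:Q}
Q^\nu=t^2\,\xi(\epsilon,\tau)^\top\Gamma(\epsilon,\nu\tau)_W^{-1}\xi(\epsilon,\tau)+O(t^2\epsilon^2).
\end{equation}
The space $W$ depends on $\epsilon$, $w$ and $\nu$. We now hold it fixed and consider, for $|\epsilon'|\leq\epsilon_0$ and $|\tau'|\leq1$,
\[
f(\epsilon',\tau')=\xi(\epsilon',\tau')^\top\Gamma(\epsilon',\nu\tau')_W^{-1}\xi(\epsilon',\tau').
\]
Its $C^2$ norm is bounded uniformly in $W$ and $\theta$. Since $JW=W$, we have $(J\Gamma J)_W^{-1}=J\Gamma_W^{-1}J$. So $f(-\epsilon',-\tau')=f(\epsilon',\tau')$ by Lemma \ref{Lem:rescale}(b). Hence $\nabla f(\epsilon',\tau')=O(|\epsilon'|+|\tau'|)$, and
\begin{equation}\label{Eq:f}
f(\epsilon,\tau)=f(0,\tau)+O(\epsilon^2+t),\qquad f(\epsilon,\tau)=f(0,0)+O(\delta^2).
\end{equation}
The space $V^\nu=\{p_b:b\in W\}$ is admissible. By \eqref{Eq:inverse} and Lemma \ref{Lem:rescale}(c),
\[
\tau^2f(0,\tau)=\max_{0\neq p\in V^\nu}\frac{p(s)^2}{\|p(\nu s+\cdot)-p(\nu s)\|^2},\qquad f(0,0)=(d+2)\rho_{V^\nu}(\theta)^2 .
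\]
The maximum is $K_{V^0}(0,s)$ for $\nu=0$ and $K_{V^1}(s,0)$ for $\nu=1$. Inserting \eqref{Eq:f} into \eqref{Eq:Q} and averaging over $\nu$ proves \eqref{Eq:K} and \eqref{Eq:rho}. Since $f$ is bounded, $\EIG_\alpha=O(t)$.

If $\alpha=d_k$, then \eqref{Eq:sep} is the same as \eqref{Eq:rho}. Suppose instead that $\mu_{k,\beta}>\mu_{k,\beta+1}$. By \eqref{Eq:Schur}, $U$ is spanned by $\beta$ leading eigenvectors of a symmetric operator $S_k+O(\delta^2)$. The spectral projection above a fixed gap is Lipschitz in the operator \cite{DK}. So the projection onto $U$ is within $O(\delta^2)$ of the projection onto the first $\beta$ eigenvectors of $S_k$. Since \eqref{Eq:inverse} is Lipschitz in $\Pi$, we get $f(0,0)=(d+2)\rho_\alpha(\theta)^2+O(\delta^2)$. This proves \eqref{Eq:sep}.

\underline{\textbf{Part (2).}} An admissible space is spanned by $V_1$ and $m$ homogeneous polynomials of degrees between $2$ and $k$. At most $m'$ distinct odd degrees occur among the latter. The factor $1+(d+2)/(n-1)$ in Lemma \ref{Lem:rho} exceeds $1$ and decreases with $n$, so the product is largest for $I=\{3,5,\ldots,2m'+1\}$. Thus $1\leq\rho_V\leq L_{m'}$ for every admissible $V$, and the inequalities follow from \eqref{Eq:rho}.

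For sharpness, let $\Psi$ be any smooth embedding of $M$ in a Euclidean space. Let $\zeta:M\to[0,1]$ be smooth, supported in a normal chart $v$ at $x$, and equal to $1$ near $x$. Put
\[
F=\big(\zeta,\ \zeta v,\ (1-\zeta)\Psi,\ \zeta|v|^2\ell_\theta(v),\ \ldots,\ \zeta|v|^{2m}\ell_\theta(v)\big).
\]
The first three blocks already form an injective immersion, so $F$ is an embedding. At $x$ we have $d_\infty=d_{2m+1}=d+m$, and the only admissible space for $\alpha=d+m$ is $V_1\oplus\operatorname{span}\{|v|^{2j}\ell_\theta:1\leq j\leq m\}$. Lemma \ref{Lem:rho} gives $\rho_\alpha(\theta)=L_m$.

\underline{\textbf{Part (3).}} Suppose the upper limit is finite. Since $Q_\alpha(x,w)\leq2\,\EIG_\alpha^2(x,w)$ and $t<\epsilon$, there is $C$ such that $Q_\alpha(x,w)\leq C\epsilon^2$ for all small $\epsilon$ and all $w\in B_\epsilon(x)$.

Let $\Lambda(\epsilon)$ be the $\alpha$-th eigenvalue of the unnormalized matrix $\mathcal C_\epsilon(x)$, and let $E_\epsilon$ be the span of its first $\alpha$ eigenvectors. We have $\Lambda(\epsilon)>0$ because $\alpha\leq r(x)$. For $a\in E_\epsilon$ and $w\in B_\epsilon(x)$, the Cauchy--Schwarz inequality gives
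\[
\big(a^\top(F(w)-F(x))\big)^2\leq Q_\alpha(x,w)\,a^\top\Cb_\epsilon(x)a\leq\frac{C}{m_\epsilon(x)}\,a^\top\mathcal C_\epsilon(x)a .
\]
Choose $\kappa\in(0,1)$ with $C(1-\kappa^d)<1/2$, and integrate over $B_\epsilon(x)\setminus B_{\kappa\epsilon}(x)$ against the law of $X$. Since $m_{\kappa\epsilon}(x)/m_\epsilon(x)\to\kappa^d$, for all small $\epsilon$ we obtain
\[
a^\top\mathcal C_\epsilon(x)a-a^\top\mathcal C_{\kappa\epsilon}(x)a\leq\tfrac12a^\top\mathcal C_\epsilon(x)a\qquad(a\in E_\epsilon).
\]
Thus $a^\top\mathcal C_{\kappa\epsilon}(x)a\geq\frac12\Lambda(\epsilon)|a|^2$ on an $\alpha$-dimensional space, and the min-max principle gives $\Lambda(\kappa\epsilon)\geq\Lambda(\epsilon)/2$. For a fixed small $\epsilon$, iteration yields $\Lambda(\kappa^j\epsilon)\geq2^{-j}\Lambda(\epsilon)$ for all $j$. This is a lower bound by a power of the radius. It contradicts Lemma \ref{Lem:eigen}, because $\alpha>d_\infty(x)$.
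\end{proof}

\section{Proof of Theorem \ref{Thm:consistent}}\label{App:consistent}

We work in normal coordinates at $x$ and write $\Delta_0$ for the Euclidean Laplacian. For $a\in\R^q$ put $f_a=a^\top(F-F(x))$. If $a\in\cN_j$ with $j\geq3$, then $f_a-h_a$ vanishes to order at least $j+1$ at $0$. Since $g^{il}(0)=\delta^{il}$, it follows that
\begin{equation}\label{Eq:lead}
\nabla\Delta f_a=\nabla\Delta_0h_a+O(|v|^{j-2}),\qquad|\nabla f_a|+|\nabla^2f_a|=O(|v|^{j-2}).
\end{equation}

\underline{\textbf{Part (1).}} Here $k\leq2$, so this is Theorem \ref{Thm:main}(2) with $m'=0$.

\underline{\textbf{Part (2).}} The vector $\nabla_\theta\Delta F(x)$ lies in $\cO_3$ but not in $\cO_2$, so its projection $a$ onto $\cN_3$ is nonzero. By \eqref{Eq:lead},
\[
\partial_\theta\Delta_0h_a=a^\top\nabla_\theta\Delta F(x)=|a|^2\neq0 .
\]
Every homogeneous cubic $h$ satisfies
\[
\langle h,\ell_\theta\rangle=\frac{\partial_\theta\Delta_0h}{2(d+2)(d+4)}.
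\]
To check this, rotate so that $\ell_\theta=v_1$. Both sides vanish on all cubic monomials except $v_1^3$ and $v_1v_i^2$ with $i\neq1$. On these, both sides equal $3/((d+2)(d+4))$ and $1/((d+2)(d+4))$ respectively.

Hence $h_a$ is not orthogonal to $\ell_\theta$, and $\rho_{d_3}(\theta)>1$ by Lemma \ref{Lem:rho}. The claim follows from \eqref{Eq:sep} and $\EIG_\alpha\geq\EIG_{d_3}$.

\underline{\textbf{Part (3).}} Choose partial derivatives of $F$ of orders one and two that form a basis of $\cO_2(x)$. Since $d_2$ is constant, they form a basis of $\cO_2$ near $x$. By \eqref{Eq:criterion}, each $\partial_i\Delta F$ is a combination of them with smooth coefficients. So on a small ball around $x$, for all $a\in\R^q$,
\begin{equation}\label{Eq:PDE}
|\nabla\Delta f_a|\leq C\big(|\nabla f_a|+|\nabla^2f_a|\big).
\end{equation}

Let $a\in\cN_j$ with $j\geq3$. By \eqref{Eq:lead} and \eqref{Eq:PDE}, $\nabla\Delta_0h_a=O(|v|^{j-2})$. This polynomial is homogeneous of degree $j-3$, so it is zero. Then $\Delta_0h_a$ is constant and homogeneous of positive degree, so $h_a$ is harmonic. Homogeneous harmonic polynomials of different degrees are orthogonal on $B$, and hence $h_a\perp V_1$. Quadratic forms are orthogonal to $V_1$ by parity. By Lemma \ref{Lem:rho}, $\rho_V\equiv1$ for every admissible space with $\alpha\geq d$. So \eqref{Eq:rho} gives \eqref{Eq:consistent} for $d\leq\alpha\leq d_\infty(x)$.

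It remains to show that $r(x)=d_\infty(x)$. We use Aronszajn's theorem in its form for systems \cite[main theorem and Remark 3]{Ar}: \emph{if $\Delta$ is the Laplace--Beltrami operator of a smooth metric on a ball, and a smooth vector valued function $u$ satisfies $|\Delta u|\leq C(|u|+|\nabla u|)$ and vanishes to infinite order at a point, then $u\equiv0$.} For $d=1$ this follows from Gronwall's inequality.

Let $a$ be orthogonal to every $\cO_j(x)$, and put $u=(\partial_1f_a,\ldots,\partial_df_a)$. This function vanishes to infinite order at $x$. The commutator of $\Delta$ and $\partial_i$ has order at most two and no term of order zero, so \eqref{Eq:PDE} gives $|\Delta u|\leq C'(|u|+|\nabla u|)$. Hence $a^\top F$ is constant near $x$. This proves $r(x)\leq d_\infty(x)$, and equality follows from Lemma \ref{Lem:rank}.

The last assertion of the theorem combines parts (2) and (3).\qed

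\section{Proofs of Propositions \ref{Prop:uniform} and \ref{Prop:sample}}\label{App:props}

\begin{proof}[Proof of Proposition \ref{Prop:uniform}]
All constants in this proof are uniform over $M$. Given $X\in B_\epsilon(x)$, the vector $\epsilon^{-1}\exp_x^{-1}X$ has density $\omega=1+O(\epsilon)$ with respect to the uniform law on $B$.

We begin with the last claim. The open sets $\{d_k\geq\alpha\}$ increase with $k$ and cover $M$, so one of them equals $M$. For this $k$, the map $T_x:\R^q\to\cP_k$ given by $T_xa=a^\top(F_1+\cdots+F_k)$ has rank $d_k(x)\geq\alpha$. Its $\alpha$-th singular value is independent of the frame and continuous in $x$, so it is bounded below on $M$. Since $\|p(\epsilon\,\cdot)\|\geq c_1\epsilon^k\|p\|$ on $\cP_k$, there is an $\alpha$-dimensional space of vectors $a$ with
\[
\big\|a^\top(F(\exp_x\epsilon\,\cdot)-F(x))\big\|\geq\|(T_xa)(\epsilon\,\cdot)\|-O(\epsilon^{k+1}|a|)\geq c_2\epsilon^k|a| .
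\]
The min-max principle gives $\lambda_\alpha(x,\epsilon)\geq c_3\epsilon^{2k-2}$. The same argument applies with $\alpha=d$ and $k=1$.

Now assume the eigenvalue hypothesis. If $u_i$ are the eigenvectors of $\Cb_\epsilon(x)$, the functions
\[
\phi_i(v)=\frac{u_i^\top(F(\exp_x\epsilon v)-F(x))}{\epsilon\sqrt{\lambda_i(x,\epsilon)}},\qquad i\leq\alpha,
\]
are orthonormal for the weight $\omega$, and $Q_\alpha(x,w)=\epsilon^2\sum_i\phi_i(s)^2$. The denominators are at least $\sqrt c\,\epsilon^k$. So Taylor's formula gives $\phi_i(v)=p_i(v)+O(\epsilon|v|)$ with $p_i\in\cP_k$, and $\langle p_i,p_l\rangle=\delta_{il}+O(\epsilon)$. For $V=\operatorname{span}\{p_i\}$ we obtain
\[
Q_\alpha(x,w)^{1/2}=(1+O(\epsilon))\,\epsilon\,K_V(0,s)^{1/2}+O(\epsilon t).
\]
We have $K_V(0,s)\leq K_{\cP_k}(0,s)$. The latter is the sum of the squares of an orthonormal basis of $\cP_k$, and it is an even polynomial in $s$. It therefore equals $(d+2)\rho_{\cP_k}(\theta)^2|s|^2+O(|s|^4)$, where $\rho_{\cP_k}=L_{\lfloor(k-1)/2\rfloor}$ by Lemma \ref{Lem:rho}. This gives the upper bound for $Q_\alpha(x,w)$.

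With $\alpha=d$ and $k=1$ we have $V=\cP_1$ and $K_V(0,s)=(d+2)|s|^2$. So $Q_\alpha(x,w)\geq Q_d(x,w)=(d+2)t^2(1+O(\epsilon))$. Exchanging $x$ and $w$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:sample}]
We use the notation of Appendix \ref{App:main}. The sample covariance matrix at $\gamma(\nu t)$, for $\nu\in\{0,1\}$, equals $\epsilon^{-2}D_\epsilon\hat\Gamma D_\epsilon$. Here $\hat\Gamma$ is the average of the uniformly bounded matrices $RR^\top$ over the sample points in $B_\epsilon(\gamma(\nu t))$.

By Chernoff's bound, when $\eta$ is small, both balls contain at least $cn\epsilon^d$ sample points with probability at least $1-n^{-2}/2$. Given the number of points in a ball, $\hat\Gamma$ is an average of independent matrices with mean $\Gamma(\epsilon,\nu\tau)$. Hoeffding's inequality, applied to each entry, shows that $\hat\Gamma=\Gamma(\epsilon,\nu\tau)+O(\eta)$ for both values of $\nu$, with overall probability at least $1-n^{-2}$.

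On this event $\hat\Gamma$ is positive semidefinite and satisfies \eqref{Eq:hyp} with adjusted constants, so Lemma \ref{Lem:graded} applies to it. Moreover, $\hat\Gamma_W^{-1}$ and $S[\hat\Gamma]$ differ from their population versions by $O(\eta)$, uniformly in $W$. Thus \eqref{Eq:Q} holds with an additional error $O(t^2\eta)$, and \eqref{Eq:Schur} with an additional error $O(\eta)$. The rest of the proof of Theorem \ref{Thm:main}(1) is unchanged.
\end{proof}

\end{document}
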